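\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}{Open Problem}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\otilde}{\tilde{\mathcal{O}}}
\newcommand{\Unv}{\mathrm{U}}
\DeclareMathOperator{\detour}{detour}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Close}{Close}

\title{Faster Warm-Starting of All-Pairs Shortest Paths\\ with a Smaller Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polak and Schmidt showed that All-Pairs Shortest Paths (APSP) can be solved in time $\bigo(n^{2.83}+\eta n)$, given a predicted list of good intermediate vertices for every pair of vertices. Their prediction error $\eta$ counts the pairs whose distance estimate is wrong or unverifiable. Recent bounds for matrix multiplication lower their exponent to $2.795$.

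For polynomially bounded integer weights, we give a deterministic algorithm that takes the same kind of prediction and runs in time $n^{2.75+o(1)}+\bigo(|\Unv|\,n)$. Here $|\Unv|\le\eta$ counts only the unverifiable pairs, which answers their first open problem. Our running time can be subcubic with lists of length just above $n^{1/4}$, down from $n^{0.589}$.

We also obtain the exponent $2.75$, with a Las Vegas algorithm, for a new error measure that is defined from the true distances alone and never exceeds $\eta$. Predictions for this measure can be learned in polynomial time, losing a factor of $2$ in length and $6$ in error. Both smaller error measures also work for non-negative real weights, with exponent $2.795$.
\end{abstract}

\section{Introduction}

In the All-Pairs Shortest Paths (APSP) problem, the input is a directed graph $G=(V,E,w_G)$ with $n$ vertices and weighted edges, and the output is the distance $d(u,v)$ for all $u,v\in V$. For decades, cubic time was conjectured to be essentially optimal, already for polynomially bounded integer weights. Alman and Vassilevska Williams~\cite{AV26} recently refuted this with an $\bigo(n^{2.9995})$-time algorithm. Improvements followed (e.g.,~\cite{SY26}), but all worst-case exponents that we know of are larger than those discussed below.

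One can do better when an instance resembles others that were solved before. A \emph{warm-starting} algorithm (e.g.,~\cite{DILMV21,PZ24}) receives an untrusted prediction along with its input. It must always be correct, and it should be fast when the prediction is good. Polak and Schmidt~\cite{PS26} designed such an algorithm for APSP, with running time $\bigo(n^{2.83}+\eta n)$ for prediction error $\eta$. The first term is paid even for a perfect prediction. The second term can be cubic even when all wrong estimates go back to very few mistakes.

\begin{center}\itshape
Can we check the same prediction faster,\\ and pay only for the places where it goes wrong?
\end{center}

\subparagraph*{What does faster matrix multiplication already give?}
The algorithm of~\cite{PS26} checks its prediction using dominance products. Since it appeared, the matrix multiplication exponent has been lowered to $\omega\le 9/4$~\cite{OAI26}. With Uzna\'nski's rectangular extension of this bound, Yuster's algorithm~\cite{Yus09} computes a dominance product in time $n^{(13-\sqrt7)/4+o(1)}\le\bigo(n^{2.5886})$, see~\cite[Section~7]{Uzn26}. Substituting this into~\cite{PS26} gives $\bigo(n^{2.795}+\eta n)$. This is the bound we compare against.

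\subparagraph*{Two ways to verify distances.}
The co-nondeterministic algorithm of Carmosino et al.~\cite{CGIMPS16} counts triangles of weight zero modulo a prime, and the prover lists the false positives. This list depends on the exact weights, which makes it a poor prediction. Polak and Schmidt therefore build on the algorithm of Chan, Vassilevska Williams, and Xu~\cite{CVX23}. It compares intermediate vertices against a small set of \emph{pivots} via Fredman's trick~\cite{Fre76}, at the cost of one dominance product per pivot. We combine the two: the pivots let us \emph{compute} the false positives, so nobody has to predict them.

\subsection{Our contribution}

We first recall the setting of~\cite{PS26}. For a $V\times V$ matrix $M$, write
\[ s_M(u,w,v)\coloneqq M[u,w]+M[w,v]. \]

\subparagraph*{Certificate and distance estimates.}
The prediction is a \textbf{\emph{certificate}} $C$, which assigns to each pair $(u,v)\in V^2$ a list $C[u,v]\subseteq V$ of $q$ vertices. In a \emph{ground-truth} certificate, these are $q$ vertices $w$ with the smallest values $s_d(u,w,v)$. The \textbf{\emph{distance estimate matrix}} $D=D_{G,C}$ is the entrywise largest matrix with $D\ge d$ and
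\begin{equation}\label{eq:fix}
D[u,v]=\min\Big\{w_G(u,v),\ \min_{w\in C[u,v]}s_D(u,w,v)\Big\}\qquad\text{for all }u,v\in V.
\end{equation}

\subparagraph*{Error definition.}
For an integer $1\le p\le q$, the set of \textbf{\emph{unverifiable pairs}} is
\[
\Unv(G,C,p)\coloneqq\big\{(u,v):\exists\, w\notin C[u,v]\ \ |\{c\in C[u,v]:s_D(u,c,v)\le s_D(u,w,v)\}|<p\big\}.
\]
(In~\cite{PS26}, $D[u,v]$ is subtracted from both sides of the comparison. We omit it so that $D[u,v]=\infty$ needs no special treatment.) Their prediction error is
\[ \eta(G,C,p)\coloneqq\big|\{(u,v):D[u,v]\ne d(u,v)\}\cup\Unv(G,C,p)\big|, \]
and their Theorem~1 solves APSP in time $\bigo(n^2(q+\log n)+n^{3.66}/p+\eta n)$. Our main theorem improves both the second and the third term.

\begin{theorem}\label{thm:main}
Given an $n$-vertex graph $G$ with polynomially bounded integer weights and no negative cycle, a certificate $C$ with lists of length $q$, and $p\le q$, APSP can be solved deterministically in time
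\[ \bigo\Big(n^2q+\frac{n^{2+\omega/2+o(1)}}{\sqrt p}+|\Unv(G,C,p)|\cdot n\Big). \]
For $p=\Theta(n^{3/4})$ and $q=\Theta(p)$, this is $n^{2.75+o(1)}+\bigo(|\Unv|\,n)$. For non-negative real weights, the same holds with $n^{3.589}/p$ as the middle term.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\hline
 & Verification & Subcubic for & Best exponent & Error term\\
\hline
\cite{PS26} & $n^{3.66}/p$ & $p\gg n^{0.66}$ & $2.83$ & $\eta n$\\
\cite{PS26} with \cite{OAI26,Uzn26} & $n^{3.589}/p$ & $p\gg n^{0.589}$ & $2.795$ & $\eta n$\\
Theorem~\ref{thm:main} & $n^{3.125+o(1)}/\sqrt p$ & $p\gg n^{0.25}$ & $2.75+o(1)$ & $|\Unv|\,n$\\
\hline
\end{tabular}
\caption{Bounds for integer weights. Each algorithm also spends $\bigo(n^2q)$ time on the certificate. The best exponent balances this cost against verification, and $\gg$ denotes a polynomial gap.}
\label{tab:compare}
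\end{table}

See Table~\ref{tab:compare}. For integer weights, our middle term is polynomially smaller than the previous one for $p\le n^{0.92}$, and it is dominated by the input size $n^2q$ for $p\ge n^{0.76}$. So the new bound is never worse. Polak and Schmidt remark that the exponent $(6+\omega)/3$ could be reached by also predicting information about the dominance products, at the price of new sources of error. Theorem~\ref{thm:main} with $p=\Theta(n^{\omega/3})$ reaches this exponent with no additional prediction.

Replacing $\eta$ by $|\Unv|$ answers Open Problem~1 of~\cite{PS26}. The two quantities can differ by a factor of $\Omega(n)$. For example, take an edge $(x,y)$, $\Theta(n)$ sources with an edge to $x$, $\Theta(n)$ sinks with an edge from $y$, and $q\le n/2$ isolated vertices that make up every list. All $\Theta(n^2)$ source--sink estimates are wrong, but only the $\bigo(n)$ pairs joined by at most two edges can be unverifiable.

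\subparagraph*{An error measure based on true distances.}
Both $\eta$ and $\Unv$ refer to $D_{G,C}$, which depends on all the lists at once. Polak and Schmidt suggest looking for a more direct definition, and we give one. For $d(u,v)<\infty$, let
\[ \detour(u,w,v)\coloneqq d(u,w)+d(w,v)-d(u,v)\in[0,\infty], \]
and let $\Delta_p(u,v)$ be the $p$-th smallest of these $n$ values, counted with multiplicity. Fix an integer $K\ge1$. A triple $(u,w,v)$ is \textbf{\emph{critical}} if $d(u,v)<\infty$ and
\[ K\cdot\detour(u,w,v)<\Delta_p(u,v). \]
It is \textbf{\emph{missing}} if it is critical and $w\notin C[u,v]$. The \emph{sides} of a triple $(u,w,v)$ are the pairs $(u,v)$, $(u,w)$, and $(w,v)$. A set of pairs \emph{covers} a set of triples if it contains a side of each of them. The \textbf{\emph{cover error}} is
\[ \tau_K(G,C,p)\coloneqq\text{the minimum number of pairs that cover all missing triples}. \]
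We show in Lemma~\ref{lem:compare} that $\tau_K\le\tau_1\le\eta$. The parameter $K$ adds tolerance: if all detours change by a factor of at most $\sqrt K$ between two instances, then a ground-truth certificate of one has cover error zero on the other.

\begin{theorem}\label{thm:cover}
Given $G$ and $C$ as in Theorem~\ref{thm:main} and integers $1\le p\le n$ and $K\ge1$, APSP can be solved by a Las Vegas algorithm in expected time
\[ K\cdot\otilde\Big(n^2q+\frac{n^{2+\omega/2+o(1)}}{\sqrt p}+\tau_K(G,C,p)\cdot n\Big). \]
For non-negative real weights and $K=1$, the same holds with $n^{3.589}/p$ as the middle term.
\end{theorem}

\subparagraph*{Algorithm outline.}
The algorithm for Theorem~\ref{thm:main} keeps the three stages of~\cite{PS26} (see Algorithm~\ref{alg:main}). Stage~1 computes $D_{G,C}$ as they do.

\begin{algorithm}[t]
\caption{The algorithm for Theorem~\ref{thm:main}}\label{alg:main}
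\KwInput{Graph $G$ with non-negative weights, certificate $C$, parameter $p$}
\KwOutput{The distance matrix of $G$}
$D\gets\Close\big(w_G,\{(u,w,v):w\in C[u,v]\}\big)$\tcp*{Stage 1}
$F\gets$ the set of pairs flagged by Lemma~\ref{lem:verify}\tcp*{Stage 2}
\Return{$\Close\big(D,\{(u,w,v):(u,v)\in F\text{ or }(u,w)\in F\}\big)$}\tcp*{Stage 3}
\end{algorithm}

Stage~2 selects $h=\otilde(n/p)$ pivots, assigns one to each pair, and counts the intermediate vertices that beat it. We reduce this to counting ties, and count ties modulo an integer $m$. This takes time about $mn^\omega$ for all pivots together. Once a pivot and an intermediate vertex are fixed, the congruence separates into a part that depends on $u$ and a part that depends on $v$. Hence sorting finds all false positives, in total time about $hn^3/m$. Balancing gives $\sqrt h\,n^{(3+\omega)/2}$, whereas the cost of $h$ dominance products is linear in $h$.

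The ingredients of this stage are known. Subtracting false positives from a modular count appears in~\cite{CGIMPS16} and, for 3SUM in preprocessed universes, in the work of Kasliwal, Polak, and Sharma~\cite{KPS25}. We choose $m$ by the method of Fischer, Kaliciak, and Polak~\cite{FKP24}; see also~\cite{FJX25}. Passing from inequalities to equalities bit by bit goes back to Vassilevska Williams and Williams~\cite{VW13}. The thresholds given by the pivots form a matrix of small \emph{select-plus rank}, a notion that Fischer~\cite{Fis26} studies in his universe reduction for APSP.

Stage~3 rests on one observation: along a shortest path, the first prefix with a wrong estimate is always flagged in Stage~2. It is therefore enough to repeat Stage~1 once, with $2n$ allowed relaxations per flagged pair.

\subsection{Learnability}

Finding a certificate that minimizes $\eta$ on a collection of graphs is NP-hard~\cite{PS26}. Open Problem~2 of that paper asks for a bicriteria approximation, since constant factors in list length and error do not affect the running time bound. The cover error admits one.

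\begin{theorem}\label{thm:learn}
Given integer-weighted graphs $G_1,\dots,G_k$ on $V$ without negative cycles, and parameters $p\le q$ and $K$, one can compute in polynomial time a certificate $C$ with lists of length $\min\{2q,n\}$ such that, for every certificate $C^*$ with lists of length $q$,
\[ \sum_{i=1}^k\tau_K(G_i,C,p)\ \le\ 6\sum_{i=1}^k\tau_K(G_i,C^*,p)\ \le\ 6\sum_{i=1}^k\eta(G_i,C^*,p). \]
\end{theorem}

This does not bound $\eta(G_i,C,p)$, so their problem remains open as literally stated. It does give the intended consequence. On the learned certificate, the error term of Theorem~\ref{thm:cover} is on average within a constant factor of the smallest error term $\eta n$ that any certificate with lists of length $q$ achieves.

\subsection{Open problems}

\subparagraph*{Real weights.}
Our faster verification uses residues and binary digits. For real weights we improve only the error term.

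\begin{open}
Can the exponent $(6+\omega)/3$ be reached for real weights with the same certificates?
\end{open}

\subparagraph*{Cheaper false positives.}
We list the false positives of each pair for all $h$ pivots, although only one pivot is assigned to it. Without this overhead, we would match the co-nondeterministic time $n^{(3+\omega)/2+o(1)}$ of the hashing approach.

\begin{open}
Can the exponent $2.75$ in Theorem~\ref{thm:main} be lowered to $(3+\omega)/2\le2.625$?
\end{open}

\subsection{Notation and preliminaries}

We set $w_G(u,u)=0$, and $w_G(u,v)=\infty$ for non-edges, and we view $w_G$ and $d$ as matrices. Inequalities between matrices are entrywise. The statement $\infty<\infty$ is false. The notation $\otilde$ hides factors polylogarithmic in $n$. Integers in the input have absolute value $n^{\bigo(1)}$, and we use a word RAM with $\bigo(\log n)$-bit words. Reals are only added, subtracted, and compared.

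For $d(u,v)<\infty$, let $\hop(u,v)$ be the least number of edges on a shortest path from $u$ to $v$. A shortest path with this many edges is simple. If it has a subpath from $x$ to $y$ with $\ell$ edges, then that subpath is shortest too, so $\hop(x,y)\le\ell$.

We use two facts about matrix products.
\begin{itemize}
\item Two $n\times n$ matrices whose entries are $0$ or monomials $t^e$ with $0\le e<m\le n^{\bigo(1)}$ can be multiplied over $\mathbb Z[t]$ in time $m\cdot n^{\omega+o(1)}$, by encoding polynomials as $\bigo(m\log n)$-bit integers~\cite{AGM97}. We have $\omega\le9/4$~\cite{OAI26}. That bound is stated over $\mathbb C$, and it applies over $\mathbb Q$ since $\omega$ depends only on the characteristic.
\item The \emph{dominance product} of $n\times n$ matrices $A$ and $B$ over a totally ordered set consists of the numbers $|\{w:A[u,w]<B[w,v]\}|$. It can be computed in time $\bigo(n^{2.5886})$~\cite{Yus09,Uzn26}. We need this only for real weights.
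\end{itemize}

\subsection{Organization}

Sections~\ref{sec:one}, \ref{sec:two}, and~\ref{sec:three} present the three stages and prove Theorem~\ref{thm:main}. Section~\ref{sec:cover} proves Theorem~\ref{thm:cover}. The algorithms in these sections assume non-negative edge weights, and Section~\ref{sec:negative} removes this assumption for integers. Section~\ref{sec:learn} proves Theorem~\ref{thm:learn}.

\section{Stage 1: Closing a matrix under allowed relaxations}\label{sec:one}

The next lemma is Lemma~3 of~\cite{PS26}, extended to an arbitrary starting matrix and to lists of unequal length. It is also an instance of Knuth's generalization of Dijkstra's algorithm~\cite{Knu77}.

\begin{lemma}\label{lem:close}
Let $M\in[0,\infty]^{V\times V}$ and $\mathcal L\subseteq V^3$. Call a matrix $Z$ \emph{feasible} if $Z\le M$ and $Z[u,v]\le s_Z(u,w,v)$ for all $(u,w,v)\in\mathcal L$. There is a largest feasible matrix $\Close(M,\mathcal L)$, and it can be computed in time $\bigo(|\mathcal L|+n^2\log n)$.
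\end{lemma}

\begin{proof}
Start with $Z=M$, and keep all pairs in a Fibonacci heap~\cite{FT87} with keys given by $Z$. Repeatedly extract a pair of minimum key. As soon as both $(u,w)$ and $(w,v)$ have been extracted for a triple $(u,w,v)\in\mathcal L$, set $Z[u,v]\gets\min\{Z[u,v],s_Z(u,w,v)\}$.

\subparagraph*{Running time.}
Store each triple with its sides $(u,w)$ and $(w,v)$. It is then inspected at most twice and causes at most one decrease of a key. There are $n^2$ extractions.

\subparagraph*{Correctness.}
Entries are non-negative, so every value offered in a relaxation is at least the key just extracted. Thus keys are extracted in non-decreasing order, and an extracted entry never changes. Each triple is therefore relaxed with the final values of $Z[u,w]$ and $Z[w,v]$, and the output is feasible. Any feasible $Z'$ satisfies $Z'\le Z$ initially. A relaxation preserves this, because $Z'[u,v]\le s_{Z'}(u,w,v)\le s_Z(u,w,v)$.
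\end{proof}

For $M=w_G$ and $\mathcal L=\{(u,w,v):w\in C[u,v]\}$, the output $Z$ equals $D_{G,C}$. Indeed, let $\Psi$ be the monotone map given by the right-hand side of~\eqref{eq:fix}. A matrix $Z'$ is feasible exactly when $Z'\le\Psi(Z')$. By monotonicity $\Psi(Z)$ is feasible, so $\Psi(Z)=Z$ by maximality. Both $d$ and every solution of~\eqref{eq:fix} are feasible, and hence at most $Z$.

\section{Stage 2: Verification by hashing}\label{sec:two}

We first count exact ties with a pivot, then count vertices that beat a pivot, and finally apply this to the certificate. In the first two lemmas, $R$ is a set of $h\le n$ pivots, $X$ is a $V\times R$ matrix, $Y$ is an $R\times V$ matrix, and $\rho\colon V^2\to R$ assigns a pivot to each pair.

\begin{lemma}\label{lem:zero}
Let $A,B$ be $V\times V$ matrices over $\mathbb Z\cup\{\infty\}$, let $X,Y$ be integer matrices, and let all finite entries be polynomially bounded. Define
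\[ f(u,w,v,r)\coloneqq A[u,w]+B[w,v]+X[u,r]+Y[r,v]. \]
The numbers $|\{w:f(u,w,v,\rho(u,v))=0\}|$, for all $(u,v)$, can be computed deterministically in time $\sqrt h\cdot n^{(3+\omega)/2+o(1)}$.
\end{lemma}

\begin{proof}
For an integer $m\ge1$, let $\Phi(m)$ be the set of \emph{false positives}: the quadruples in $V^3\times R$ on which $f$ is finite, nonzero, and divisible by $m$.

\subparagraph*{Listing false positives.}
Fix $w$ and $r$. Put $\alpha_u\coloneqq A[u,w]+X[u,r]$ and $\beta_v\coloneqq-B[w,v]-Y[r,v]$, discarding infinite values. Then $f(u,w,v,r)=\alpha_u-\beta_v$. Sort the vertices $v$ lexicographically by $(\beta_v\bmod m,\ \beta_v)$. For each $u$, the vertices $v$ with $\beta_v\equiv\alpha_u\pmod m$ and $\beta_v\ne\alpha_u$ form at most two intervals of this order, which we find by binary search. Over all $w$ and $r$, this computes $|\Phi(m)|$ in time $\otilde(hn^2)$, and lists $\Phi(m)$ in additional time $\bigo(|\Phi(m)|)$. Quadruples with $f=0$ are never enumerated, however many there are.

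\subparagraph*{Choosing the modulus.}
Let $g\coloneqq\lceil\sqrt{hn^{3-\omega}}\,\rceil$ and $P\coloneqq2^{\lceil\sqrt{\log n}\rceil}$. Start with $m=1$. While $m<g$, compute $|\Phi(m\pi)|$ for every prime $\pi\in(P,2P]$ that does not divide $m$, and multiply $m$ by a prime that minimizes it.

There are $\bigo(\sqrt{\log n})$ steps, and in the end $g\le m<2Pg$. For sufficiently large $n$, each step has $\Omega(P/\sqrt{\log n})$ candidate primes. The set $\Phi(m\pi)$ consists of those quadruples of $\Phi(m)$ on which $\pi$ divides $f$. A nonzero integer of absolute value $n^{\bigo(1)}$ has $\bigo(\sqrt{\log n})$ prime divisors larger than $P$. By averaging, the chosen prime satisfies
\[ |\Phi(m\pi)|\le|\Phi(m)|\cdot\bigo(\log n)/P. \]
So each step increases $m\cdot|\Phi(m)|$ by a factor of at most $\bigo(\log n)$. Since $|\Phi(1)|\le hn^3$, the final modulus satisfies
\[ |\Phi(m)|\le hn^3(\log n)^{\bigo(\sqrt{\log n})}/m\le hn^{3+o(1)}/g. \]

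\subparagraph*{Counting.}
Replace each finite entry $a$ of $A$ and $B$ by $t^{a\bmod m}$, replace each infinite entry by $0$, and multiply the two matrices. For a pair $(u,v)$ with $r=\rho(u,v)$, let $e\coloneqq(-X[u,r]-Y[r,v])\bmod m$. The coefficients of $t^e$ and $t^{e+m}$ in entry $(u,v)$ of the product add up to the number of $w$ for which $f(u,w,v,r)$ is finite and divisible by $m$. Now list $\Phi(m)$. For each of its quadruples $(u,w,v,r)$ with $r=\rho(u,v)$, subtract one from the count of $(u,v)$. What remains is the number of $w$ with $f=0$.

\subparagraph*{Running time.}
We try $n^{o(1)}$ moduli, in total time $hn^{2+o(1)}$. The product takes time $gn^{\omega+o(1)}$, and the listing takes time $\otilde(hn^2)+hn^{3+o(1)}/g$. By the choice of $g$, and because $hn^2\le\sqrt h\,n^{5/2}$, all these terms are within the claimed bound.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $D$ be a $V\times V$ matrix, and let $T[u,v]\coloneqq X[u,\rho(u,v)]+Y[\rho(u,v),v]$. Entries of $D$, $X$, and $Y$ may be $\infty$. The numbers
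\[ N[u,v]\coloneqq|\{w\in V:s_D(u,w,v)<T[u,v]\}| \]
can be computed deterministically in time $\sqrt h\cdot n^{(3+\omega)/2+o(1)}$ if the finite entries are polynomially bounded integers, and in time $\bigo(hn^{2.5886})$ if they are real.
\end{lemma}

\begin{proof}
One product of $0/1$ matrices counts, for each pair, the vertices $w$ with $s_D(u,w,v)<\infty$. This equals $N[u,v]$ when $T[u,v]=\infty$. The other pairs use only finite entries of $X$ and $Y$, so we may replace the infinite ones by $0$.

For reals we follow~\cite{CVX23,PS26}. For each pivot $r$, one dominance product counts the $w$ with $D[u,w]-X[u,r]<Y[r,v]-D[w,v]$. This is $N[u,v]$ whenever $\rho(u,v)=r$.

For integers, it suffices to count the $w$ with $T[u,v]\le s_D(u,w,v)<\infty$. Consider a triple with $s_D(u,w,v)<\infty$, let $r=\rho(u,v)$, and put
\[ (a_1,a_2,a_3,a_4)\coloneqq(D[u,w],D[w,v],-X[u,r],-Y[r,v]),\qquad z_\ell\coloneqq\sum_{i=1}^4\lfloor a_i/2^\ell\rfloor. \]
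We have to count the triples with $z_0\ge0$. With $b_\ell(a)\coloneqq\lfloor a/2^\ell\rfloor\bmod2\in\{0,1\}$, we have
\[ z_\ell=2z_{\ell+1}+\sum_{i=1}^4b_\ell(a_i). \]
So $z_{\ell+1}\ge0$ implies $z_\ell\ge0$, and $z_{\ell+1}\le-3$ implies $z_\ell<0$. Choose $L=\bigo(\log n)$ such that $2^L$ exceeds the absolute values of all finite entries. Then $z_L\le0$. It follows that $z_0\ge0$ if and only if one of the following mutually exclusive cases occurs:
\begin{itemize}
\item $z_L=0$, or
\item $z_{\ell+1}=-c$ and $\sum_ib_\ell(a_i)\ge2c$, for a (necessarily unique) choice of $0\le\ell<L$ and $c\in\{1,2\}$.
\end{itemize}
The first case is counted by one call to Lemma~\ref{lem:zero}. For the second, go through all $\ell$, $c$, and $x_1,x_2\in\{0,1\}$. Let $A$ agree with $\lfloor D/2^{\ell+1}\rfloor$ on the entries where $D$ is finite and has bit $b_\ell$ equal to $x_1$, and let $A$ be $\infty$ elsewhere. Define $B$ in the same way using $x_2$. Call Lemma~\ref{lem:zero} on
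\[ A,\qquad B,\qquad \lfloor-X/2^{\ell+1}\rfloor+c,\qquad\lfloor-Y/2^{\ell+1}\rfloor, \]
with all operations entrywise. For each pair, this counts the $w$ with $z_{\ell+1}=-c$, $b_\ell(a_1)=x_1$, and $b_\ell(a_2)=x_2$. Add this count to the total of the pair if $x_1+x_2+b_\ell(a_3)+b_\ell(a_4)\ge2c$, a condition that does not depend on $w$. We make $8L+1=\bigo(\log n)$ calls in all.
\end{proof}

The verification itself now proceeds as in~\cite[Lemma~4]{PS26}, with Lemma~\ref{lem:threshold} supplying the counts.

\begin{lemma}\label{lem:verify}
Given $C$, $p\le q$, and $D=D_{G,C}$, one can deterministically compute a set $F\subseteq\Unv(G,C,p)$ of \emph{flagged} pairs such that
\begin{equation}\label{eq:verified}
D[u,v]\le s_D(u,w,v)\qquad\text{for all }(u,v)\notin F\text{ and all }w\in V.
\end{equation}
This takes time $\bigo(n^2q)+n^{2+\omega/2+o(1)}/\sqrt p$ for integer weights, and $\bigo(n^2q+n^{3.589}/p)$ for real weights.
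\end{lemma}

\begin{proof}
For each pair, let $C'[u,v]$ consist of $p$ vertices $c\in C[u,v]$ with the smallest values $s_D(u,c,v)$. Build a set $R$ that meets every $C'[u,v]$ by repeatedly adding a vertex that lies in the most sets not yet met. Choose $\rho(u,v)\in R\cap C'[u,v]$. Apply Lemma~\ref{lem:threshold} with $X[u,r]=D[u,r]$ and $Y[r,v]=D[r,v]$, so that $T[u,v]=s_D(u,\rho(u,v),v)$. Flag $(u,v)$ if $N[u,v]$ exceeds the number of $c\in C[u,v]$ with $s_D(u,c,v)<T[u,v]$.

\subparagraph*{Running time.}
Each greedy step meets at least a $p/n$ fraction of the remaining sets, so $h=|R|=\bigo((n/p)\log n)$. With linear-time selection and one counter per vertex, everything except the call to Lemma~\ref{lem:threshold} takes time $\bigo(n^2q)$. Substituting $h$ into that lemma gives the bounds.

\subparagraph*{Correctness.}
A pair $(u,v)$ is flagged exactly when some $w\notin C[u,v]$ has $s_D(u,w,v)<T[u,v]$. In that case, every $c\in C[u,v]$ with $s_D(u,c,v)\le s_D(u,w,v)$ is strictly better than $\rho(u,v)$, and so it lies in $C'[u,v]\setminus\{\rho(u,v)\}$. There are fewer than $p$ such vertices, which gives $(u,v)\in\Unv(G,C,p)$.

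Now let $(u,v)\notin F$. For $w\in C[u,v]$, inequality~\eqref{eq:verified} follows from~\eqref{eq:fix}. In particular $D[u,v]\le T[u,v]$. For $w\notin C[u,v]$ we have $s_D(u,w,v)\ge T[u,v]\ge D[u,v]$.
\end{proof}

\section{Stage 3: Repairing from the flagged pairs}\label{sec:three}

The third stage of~\cite{PS26} spends linear time on every entry that changes. We show that the relaxations touching flagged pairs already suffice.

\begin{lemma}\label{lem:repair}
Let $d\le D\le w_G$, and let $F\subseteq V^2$ satisfy~\eqref{eq:verified}. Put
\[ \mathcal L_F\coloneqq\{(u,w,v)\in V^3:(u,v)\in F\text{ or }(u,w)\in F\}. \]
Then $\Close(D,\mathcal L_F)=d$.
\end{lemma}

\begin{proof}
Let $Z=\Close(D,\mathcal L_F)$. The matrix $d$ is feasible, so $d\le Z\le D$. This settles all pairs with $D[u,v]=d(u,v)$, including those with $d(u,v)=\infty$. We prove $Z[u,v]=d(u,v)$ for the rest by induction on $\hop(u,v)$.

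Suppose $D[u,v]>d(u,v)$, and take a shortest path from $u$ to $v$ with $\hop(u,v)$ edges. Let $x$ be its first vertex with $D[u,x]>d(u,x)$. Since $D\le w_G$, the vertex $x$ is neither $u$ nor the successor of $u$. Hence the predecessor $y$ of $x$ is an interior vertex of the path. By the choice of $x$,
\[ s_D(u,y,x)\le d(u,y)+w_G(y,x)=d(u,x)<D[u,x], \]
so $(u,x)\in F$ by~\eqref{eq:verified}.

Put $w\coloneqq y$ if $x=v$, and $w\coloneqq x$ otherwise. In both cases $w$ is an interior vertex of the path and $(u,w,v)\in\mathcal L_F$. Both $\hop(u,w)$ and $\hop(w,v)$ are smaller than $\hop(u,v)$. Therefore
\[ Z[u,v]\le Z[u,w]+Z[w,v]=d(u,w)+d(w,v)=d(u,v).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make the weights non-negative as in Section~\ref{sec:negative}, and run Algorithm~\ref{alg:main}.

\subparagraph*{Running time.}
By Lemma~\ref{lem:close}, Stage~1 takes time $\bigo(n^2(q+\log n))$. Stage~2 takes the time stated in Lemma~\ref{lem:verify}. Since $|\mathcal L_F|\le2|F|n\le2|\Unv|n$, Stage~3 takes time $\bigo(|\Unv|n+n^2\log n)$. The terms $n^2\log n$ are dominated by the middle term of the theorem.

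\subparagraph*{Correctness.}
Stage~1 returns $D_{G,C}$, which lies between $d$ and $w_G$. Stage~2 establishes~\eqref{eq:verified}. By Lemma~\ref{lem:repair}, Stage~3 returns $d$.
\end{proof}

\section{Measuring the error by true distances}\label{sec:cover}

We first prove the two properties of the cover error stated in the introduction.

\begin{lemma}\label{lem:compare}
Let $p\le q$ and $K\ge1$.
\begin{enumerate}
\item For all $G$ and $C$, we have $\tau_K(G,C,p)\le\tau_1(G,C,p)\le\eta(G,C,p)$.
\item Let $G$ and $G'$ have the same reachability relation, and let each finite detour in either graph be at most $\sqrt K$ times the corresponding detour in the other. Then every ground-truth certificate $C$ of $G'$ has $\tau_K(G,C,p)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Increasing $K$ only removes critical triples. For $K=1$, we show that the pairs counted by $\eta$ cover all missing triples. Let $D=D_{G,C}$, and let $(u,w,v)$ be missing. If $D$ is wrong on $(u,w)$ or on $(w,v)$, we are done. Otherwise, every $c$ with $s_D(u,c,v)\le s_D(u,w,v)$ satisfies
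\[ s_d(u,c,v)\le s_D(u,c,v)\le s_D(u,w,v)=s_d(u,w,v)<d(u,v)+\Delta_p(u,v). \]
Fewer than $p$ vertices have detour below $\Delta_p(u,v)$. As $w\notin C[u,v]$, we get $(u,v)\in\Unv(G,C,p)$.

(2) Mark quantities of $G'$ with a prime, and let $(u,w,v)$ be critical in $G$. Then
\[ \detour'(u,w,v)\le\sqrt K\,\detour(u,w,v)<\Delta_p(u,v)/\sqrt K\le\Delta'_p(u,v). \]
So $w\in C[u,v]$, however ties were broken.
\end{proof}

The next lemma turns counts into an explicit list, at a cost proportional to the size of a cover that the algorithm does not know. It uses the textbook maximal-matching argument for vertex cover (see~\cite{Vaz01}).

\begin{lemma}\label{lem:list}
Let $S\subseteq V^3$ be given by a constant-time membership test and by the numbers $|\{w:(u,w,v)\in S\}|$ for all $(u,v)$. Call $(u,w,v)\in S$ \emph{hidden} if $w\notin C[u,v]$. If some $\kappa$ pairs cover the hidden triples, then $S$ can be listed in time $\otilde(n^2q+\kappa n)$, without knowing $\kappa$.
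\end{lemma}

\begin{proof}
Scan the certificate to list the triples of $S$ that are not hidden. Keep all listed triples in a balanced search tree. For each $(u,v)$, maintain the number of triples $(u,w,v)\in S$ that are not yet listed.

Go through the pairs. While the current pair $(u,v)$ has a positive counter, try all $w$ to find an unlisted triple $(u,w,v)\in S$, and call it \emph{selected}. Then inspect the at most $9n$ triples that have a side in common with it, in any position. List those that are in $S$ and new, and update the counters.

When all counters are zero, all of $S$ is listed. Selected triples are hidden, and no two of them have a side in common. A cover needs a different pair for each of them, so there are at most $\kappa$ selections. Each takes time $\otilde(n)$.
\end{proof}

The algorithm for Theorem~\ref{thm:cover} does not use $D_{G,C}$. It computes exact distances to and from random pivots, and then repeatedly squares a matrix of upper bounds. An intermediate vertex that beats the pivots under the upper bounds also beats them under the true distances. For this reason one certificate serves all rounds.

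\begin{algorithm}[t]
\caption{The algorithm for Theorem~\ref{thm:cover}}\label{alg:cover}
\KwInput{Graph $G$ with non-negative integer weights, certificate $C$, parameters $p$, $K$}
\KwOutput{The distance matrix of $G$}
$R\gets$ a uniformly random set of $\min\{n,\lceil4(n/p)\ln n\rceil\}$ vertices\;
run Dijkstra's algorithm to and from every $r\in R$\;
$T[u,v]\gets\min_{r\in R}\big(d(u,r)+d(r,v)\big)$ for all $u,v$; \ $D\gets\min\{w_G,T\}$\;
$\lambda_0\gets$ the largest finite entry of $T$\;
define $\lambda_j\coloneqq\lambda_{j-1}-\max\{1,\lfloor\lambda_{j-1}/K\rfloor\}$ until reaching $\lambda_J=0$\;
declare all pairs active\;
\For(\tcp*[f]{Phase $j$}){$j=0,\dots,J$}{
  \For(\tcp*[f]{Round $i$}){$i=1,\dots,\lceil\log_2n\rceil$}{
    list $S\coloneqq\{(u,w,v):(u,v)\text{ is active and }s_D(u,w,v)<T[u,v]-\lambda_j\}$\;
    \lForEach{$(u,w,v)\in S$}{$D[u,v]\gets\min\{D[u,v],s_D(u,w,v)\}$}
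  }
  deactivate all pairs with $D[u,v]<T[u,v]-\lambda_j$\;
}
\Return{$D$}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Make the weights non-negative as in Section~\ref{sec:negative}, and run Algorithm~\ref{alg:cover}. To list $S$, apply Lemma~\ref{lem:threshold} with $X[u,r]=d(u,r)-\lambda_j$, with $Y[r,v]=d(r,v)$, and with $\rho(u,v)$ a pivot attaining $T[u,v]$. Set the counts of inactive pairs to zero, and apply Lemma~\ref{lem:list}.

Throughout, $d\le D\le\min\{w_G,T\}$. Call a pair \emph{exact} if $D[u,v]=d(u,v)$; it then stays exact. For $d(u,v)<\infty$, define
\[ \gap(u,v)\coloneqq T[u,v]-d(u,v)\in[0,\infty]. \]
The triangle inequality gives $T[u,v]\le T[u,w]+d(w,v)$ and $T[u,v]\le d(u,w)+T[w,v]$. Hence, for every $w$ on a shortest path from $u$ to $v$,
\begin{equation}\label{eq:gap}
\gap(u,w)\ge\gap(u,v)\qquad\text{and}\qquad\gap(w,v)\ge\gap(u,v).
\end{equation}

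\subparagraph*{Correctness.}
We claim that, for any $R$, all pairs with gap larger than $\lambda_j$ are exact after phase $j$. The claim implies that the inactive pairs after phase $j$ are precisely those with gap larger than $\lambda_j$. Indeed, such a pair is exact and so meets the condition for deactivation. Conversely, a pair deactivated in a phase $j'\le j$ has $d(u,v)\le D[u,v]<T[u,v]-\lambda_{j'}$, so its gap exceeds $\lambda_{j'}\ge\lambda_j$.

Assume the claim for all phases before $j$. We show by induction on $i$ that, after $i$ rounds of phase $j$, every pair with $\gap(u,v)>\lambda_j$ and $\hop(u,v)\le2^i$ is exact. For $i=0$ this follows from $D\le w_G$. For $i\ge1$, we may assume that $(u,v)$ is active, since inactive pairs are exact. Choose $w$ on a shortest path from $u$ to $v$ with $\hop(u,w),\hop(w,v)\le2^{i-1}$. By~\eqref{eq:gap} and induction, both $(u,w)$ and $(w,v)$ are exact at the start of round $i$. Thus $s_D(u,w,v)=d(u,v)<T[u,v]-\lambda_j$. So $(u,w,v)\in S$, and $(u,v)$ becomes exact. Since $\hop(u,v)<n$, the claim follows.

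As $\lambda_J=0$, all pairs with positive gap are exact at the end. Pairs with gap zero, and pairs with $d(u,v)=\infty$, are exact from the start.

\subparagraph*{Running time.}
For each pair with $d(u,v)<\infty$, fix $p$ vertices of smallest detour. The set $R$ avoids them with probability at most $n^{-4}$. So with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:good}
\gap(u,v)\le\Delta_p(u,v)\qquad\text{whenever }d(u,v)<\infty.
\end{equation}

Assume~\eqref{eq:good}. We show that every triple $(u,w,v)$ that belongs to $S$ in some round of phase $j$ is critical. We have $s_d(u,w,v)\le s_D(u,w,v)<T[u,v]-\lambda_j$. So $d(u,v)$ and $\delta\coloneqq\detour(u,w,v)$ are finite, and with $\gamma\coloneqq\gap(u,v)$ we get
\[ 0\le\delta<\gamma-\lambda_j. \]
By~\eqref{eq:good}, it suffices to show $K\delta<\gamma$. This is clear if $\gamma=\infty$. Otherwise $\lambda_j<\gamma\le\lambda_0$, so $j\ge1$. Since the pair is still active, $\gamma\le\lambda_{j-1}$. There are two cases.
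\begin{itemize}
\item If $\lambda_j=\lambda_{j-1}-1$, then $\delta<1$. Detours are integers, so $K\delta=0<\gamma$.
\item Otherwise $\lambda_j\ge(1-1/K)\lambda_{j-1}\ge(1-1/K)\gamma$, and so $\delta<\gamma/K$.
\end{itemize}
Hence in every round all hidden triples are missing, and $\tau_K$ pairs cover them.

Let $h=|R|=\otilde(n/p)$. The initialization takes time $\bigo(hn^2)$. By Lemmas~\ref{lem:threshold} and~\ref{lem:list}, each round takes time $\sqrt h\,n^{(3+\omega)/2+o(1)}+\otilde(n^2q+\tau_Kn)$. While $\lambda_{j-1}\ge K$, we have $\lambda_j\le(1-1/(2K))\lambda_{j-1}$, and afterwards fewer than $K$ phases remain. So there are $\bigo(K\log^2n)$ rounds in total, which gives the claimed bound. If~\eqref{eq:good} fails, Lemma~\ref{lem:list} still applies with $\kappa=n^2$. This case adds only $n^{-2}\cdot K\cdot\otilde(n^3)$ to the expectation.

\subparagraph*{Real weights.}
For $K=1$, run a single phase with $\lambda_0\coloneqq0$. The correctness proof is unchanged. Under~\eqref{eq:good}, every triple of $S$ has $\delta<\gamma\le\Delta_p(u,v)$ and is thus critical. The real-weight bound of Lemma~\ref{lem:threshold} completes the proof.
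\end{proof}

\section{Negative edge weights}\label{sec:negative}

Like~\cite{PS26}, we use Johnson's reweighting~\cite{Joh77}. Add a new source with zero-weight edges to all vertices, and let $\phi(v)$ be its distance to $v$. For polynomially bounded integer weights, Goldberg's deterministic algorithm~\cite{Gol95} computes $\phi$ in time $\bigo(n^{5/2}\log n)$. This is dominated by $n^{2+\omega/2+o(1)}/\sqrt p$ for every $p\le n$.

For a matrix $M$, let $M_\phi[u,v]\coloneqq M[u,v]+\phi(u)-\phi(v)$. The graph $G_\phi$ with weights $(w_G)_\phi$ has non-negative, polynomially bounded integer weights. Its distance matrix is $d_\phi$, from which we recover $d$.

It remains to check that the errors do not change. The map $M\mapsto M_\phi$ is an order-preserving bijection, and
\[ s_{M_\phi}(u,w,v)=s_M(u,w,v)+\phi(u)-\phi(v). \]
It therefore maps the solutions of~\eqref{eq:fix} for $G$ onto those for $G_\phi$, and $D_{G,C}$ to $D_{G_\phi,C}$. The added term does not depend on $w$. So all comparisons between intermediate vertices of one pair are preserved, and so are all detours. Thus $\Unv$, $\eta$, and $\tau_K$ are the same for $G$ and $G_\phi$.

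\section{The cover error can be learned approximately}\label{sec:learn}

Whether a triple is critical does not depend on the certificate. This makes learning a covering problem, to which standard threshold rounding of a linear program applies.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Solve APSP in each $G_i$ and determine its critical triples. Consider the following linear program in non-negative variables $x_{u,w,v}$ and $y^i_e$, where $e$ ranges over $V^2$:
\begin{align*}
\text{minimize}\quad&\sum_{i}\sum_{e}y^i_e\\
\text{subject to}\quad&\sum_{w}x_{u,w,v}\le q&&\text{for all }u,v,\\
&x_{u,w,v}+y^i_{(u,v)}+y^i_{(u,w)}+y^i_{(w,v)}\ge1&&\text{for all $i$ and all $(u,w,v)$ critical in $G_i$}.
\end{align*}
The indicator vectors of $C^*$ and of minimum covers of its missing triples form a feasible solution. So the optimum is at most $\sum_i\tau_K(G_i,C^*,p)$.

Compute an optimal solution, and let $C[u,v]\coloneqq\{w:x_{u,w,v}\ge1/2\}$. This list has at most $2q$ vertices; pad it to length $\min\{2q,n\}$. A triple of $G_i$ that is missing for $C$ has $x_{u,w,v}<1/2$, so one of its sides $e$ has $y^i_e\ge1/6$. Hence $\{e:y^i_e\ge1/6\}$ covers the missing triples of $G_i$, and $\tau_K(G_i,C,p)\le6\sum_ey^i_e$. Summing over $i$ gives the first inequality of the theorem. The second is Lemma~\ref{lem:compare}.
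\end{proof}

The guarantee carries over to unseen instances by the usual sampling argument. Draw $k=n^4$ graphs independently from a distribution $\mathcal D$. There are at most $2^{n^3}$ certificates, and $0\le\tau_K\le n^2$. By Hoeffding's inequality, except with probability $2^{n^3}\cdot2e^{-2n^3}$, the average cover error of every certificate on the sample is within $n^{3/2}$ of its expectation. The learned certificate then satisfies
\[ \mathbb E_{G\sim\mathcal D}\,\tau_K(G,C,p)\le6\min_{C^*}\mathbb E_{G\sim\mathcal D}\,\eta(G,C^*,p)+7n^{3/2}. \]
In the bound of Theorem~\ref{thm:cover}, the additive term contributes $\bigo(n^{5/2})$, which is dominated by the cost of verification.

\end{document}
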